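# Minimizers of the Gaussian-Regularized KL Divergence: Singularity and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li make forward Euler usable for the Kullback–Leibler (KL) gradient flow by replacing KL with $F^\epsilon[\rho]=\int(U+\ln(\varphi_\epsilon*\rho))\,d\rho$, where $\varphi_\epsilon$ is a Gaussian of variance $\epsilon$. They ask whether the minimizers of $F^\epsilon$ stay near the target $e^{-U}$. On a compact convex domain, we show that for every continuous $U$ and every $\epsilon\le1$, each local minimizer is supported on a Lebesgue null set, so its KL divergence is infinite. No correction of the potential brings it closer than order $\epsilon$ to a given bounded density in Wasserstein distance. If $\nabla U$ is Lipschitz, its distance to the target has exact order $\sqrt\epsilon$ as $\epsilon\to0$. On the torus, the worst-case error over $C^s$-bounded potentials, $s\ge2$, has order $\sqrt{\epsilon/\ln(1/\epsilon)}$. For every nonconstant analytic potential on the torus the error has order $\epsilon$, and in dimension one the number of atoms has order $1/\epsilon$.

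## 1. Introduction

Sampling from a density $\rho^*=e^{-U}$ can be posed as the minimization of $\mathrm{KL}[\rho|\rho^*]$ over probability measures. The simplest deterministic solver is the forward Euler (FE) discretization of the Wasserstein gradient flow. Xu and Li [15, 16] showed that this solver can fail, because the iterates lose the regularity needed to differentiate KL.

The remedy in [16] is to work on a bounded convex domain $\mathcal C$ with the regularized KL of the blob method [3],

$$F^\epsilon[\rho]=\int\big(U+\ln(\varphi_\epsilon*\rho)\big)\,d\rho,\qquad \varphi_\epsilon(x)\propto e^{-|x|^2/2\epsilon}.\tag{1.1}$$

This functional is differentiable at every measure, and projected gradient descent (PGD) with small steps decreases it. The solver now aims at a minimizer of $F^\epsilon$, whose distance from $\rho^*$ is the subject of the second open question in [16]. We study its quantitative form.

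> **Main Question:** *How well can a minimizer of $F^\epsilon$ approximate $\rho^*$?*

We answer it for all local minimizers in total variation, a class that contains the global and the $W_2$-local ones. We treat both $\mathcal C$ and the torus $\mathbb T^d$, with $\epsilon\le1$.

1. **Minimizers are singular.** For every continuous $U$, nonconstant in the case of the torus, they are supported on null sets. If a solver drives $F^\epsilon$ to its minimum, then the true KL divergence of its iterates tends to infinity (Theorem 3.1, Corollary 3.2).
2. **Debiasing cannot beat order $\epsilon$.** Fix a bounded target density, nonuniform in the case of the torus. Whatever continuous potential is used in (1.1), even one that depends on $\epsilon$, the $W_1$ error is at least $c\epsilon$ (Corollary 3.2).
3. **The error has the following exact orders** as $\epsilon\to0$, in both $W_1$ and $W_2$.

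| Domain | Potential | Error | Theorem |
|---|---|---|---|
| $\mathcal C$ | every $U$ with Lipschitz gradient | $\sqrt\epsilon$ | 4.4 |
| $\mathbb T^d$ | worst case over $C^s$-bounded $U$, $s\ge2$ | $\sqrt{\epsilon/\ln(1/\epsilon)}$ | 4.5 |
| $\mathbb T^d$ | every nonconstant analytic $U$ | $\epsilon$ | 4.6 |

### 1.1. Brief overview

First-order optimality cannot explain the singularity, since every density satisfies it for a suitable smooth $U$. The obstruction lies in the second variation, which does not involve $U$. With $p=\varphi_\epsilon*\rho$, it forces the kernel $(p(x)+p(y))\varphi_\epsilon(x-y)$ to be positive semidefinite on the support of $\rho$. However, $p$ is a nonconstant entire function, so its real part is negative at some complex point. In Section 3 we combine these two facts to produce a nonzero entire function that vanishes on the support and has controlled growth.

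The upper bounds in Section 4 use only first-order optimality and need no convexity. On $\mathcal C$, the kernel spills over the boundary, and the boundary layer draws a mass of order $\sqrt\epsilon$ from the interior. On the torus this effect is absent. For analytic $U$, the Fourier coefficients of a minimizer then match those of a smooth density up to frequency $c/\epsilon$, with exponentially small error. In one dimension the atoms are therefore spaced at order $\epsilon$ on average, far below the kernel width $\sqrt\epsilon$.

### 1.2. Related works

The functional (1.1) was introduced by Carrillo, Craig and Patacchini [3]. They proved $\Gamma$-convergence and, under confinement, convergence of minimizers without a rate [3, Theorems 4.1 and 4.5]. We borrow their use of the convolution square root of the kernel together with Jensen's inequality.

For $U=0$, the functional is minus the order-one similarity-sensitive entropy of Leinster and Cobbold [9]. Leinster and Roff [10, Proposition 6.3 and Lemma 7.7] show that for a measure of maximum diversity, $\varphi_\epsilon*\rho$ is constant on the support and no smaller elsewhere. Lemma 4.3(a) is an approximate version of this property that allows a potential.

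Discrete optimizers are familiar from channel capacity [14, 6] and nonparametric maximum likelihood [13, 7]. Those works analyze a first-order optimality function that is analytic, and we follow [6, 13] in counting zeros by complex analysis. Here that function need not be analytic. Second variations have been used to restrict the supports of minimizers of interaction energies [2, 4]. Our passage from a positive kernel to an entire function is in the spirit of Pick interpolation [1], and Lemma 3.3 is an estimate of the kind known for nodal sets [5, 8].

## 2. Basics and notations for the regularized KL

### 2.1. Notations

- **Domains.** $\Omega$ is either $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or a compact convex set $\mathcal C\subset B(0,R_0)\subset\mathbb R^d$ with $0$ in its interior. For $S\subset\Omega$, put $S^r=\{x\in\Omega:\operatorname{dist}(x,S)<r\}$. Lebesgue measure is denoted by $|\cdot|$.
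- **Kernels.** Throughout, $0<\epsilon\le1$. We write $K$ and $H$ for the Gaussian probability densities with covariances $\epsilon I$ and $\epsilon I/2$, periodized on $\mathbb T^d$. The same letters denote the convolution operators, so $K=H^2$. We take $\varphi_\epsilon=K$; the normalization only shifts (1.1) by a constant.
- **Potentials.** $U$ is continuous on $\Omega$, and $w=e^{-U}$.
- **Fourier coefficients.** On $\mathbb T^d$, $\hat\eta(k)=(2\pi)^{-d}\int e^{-ik\cdot x}d\eta$. The multiplier of $K$ is $e^{-\epsilon|k|^2/2}$.
- **Local minimizers.** A probability measure is a *local minimizer* if it minimizes $F^\epsilon$ on some total variation neighborhood of itself in $\mathcal P(\Omega)$. Every $W_2$-local minimizer has this property because $\Omega$ is bounded. Global minimizers exist because $F^\epsilon$ is weakly continuous and $\mathcal P(\Omega)$ is compact.

We use the following inequality of Peyre [12, Theorem 1], for probability measures on $\mathbb R^d$ or $\mathbb T^d$:

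$$W_2(\mu,\nu)\le2\sup\Big\{\int\psi\,d(\nu-\mu):\ \psi\in C^1,\ \int|\nabla\psi|^2d\mu\le1\Big\}.\tag{2.1}$$

### 2.2. Optimality conditions

For a nonzero finite positive measure $\nu$ on $\Omega$, define a measure $m_\nu$ and a function $E[\nu]$ by

$$m_\nu=\frac{\nu}{K\nu},\qquad E[\nu]=\ln\frac{K\nu}{w}+Km_\nu-1.$$

The first variation of $F^\epsilon$ at $\rho$ is $\frac{\delta F^\epsilon}{\delta\rho}=U+\ln K\rho+Km_\rho$. Indeed, with $u=K(\rho'-\rho)/K\rho$, the symmetry of $K$ gives the identity

$$F^\epsilon[\rho']-F^\epsilon[\rho]=\int\frac{\delta F^\epsilon}{\delta\rho}\,d(\rho'-\rho)+\int\ln(1+u)\,d\rho'-\int u\,d\rho.\tag{2.2}$$

The second variation is the quadratic form

$$Q_\rho(\eta)=2\int\frac{K\eta}{K\rho}\,d\eta-\int\Big(\frac{K\eta}{K\rho}\Big)^2d\rho.\tag{2.3}$$

Expanding it shows that

$$Q_\rho(\eta+t\rho)=Q_\rho(\eta)+t^2\qquad\text{whenever }\eta(\Omega)=0.\tag{2.4}$$

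**Lemma 2.1.** *Let $\rho$ be a local minimizer with support $S$. Set $\lambda=e^{-F^\epsilon[\rho]}$ and $\sigma=\lambda\rho$. Then*

$$E[\sigma]\ge0\ \text{ on }\Omega,\qquad E[\sigma]=0\ \text{ on }S,\tag{2.5}$$

*and*

$$Q_\rho(\eta)\ge0\quad\text{for every finitely supported signed measure $\eta$ on }S.\tag{2.6}$$

*Proof.* Take $\rho'=(1-t)\rho+t\delta_x$ in (2.2) and let $t\downarrow0$. This gives
$$\frac{\delta F^\epsilon}{\delta\rho}(x)\ge\int\frac{\delta F^\epsilon}{\delta\rho}\,d\rho=F^\epsilon[\rho]+1.$$
Equality must hold $\rho$-a.e., hence on $S$ by continuity. This is (2.5).

Next take $\rho'=(1+tf)\rho$, with $f$ bounded and $\int f\,d\rho=0$. The right side of (2.2) is $\frac{t^2}2Q_\rho(f\rho)+O(t^3)$, so $Q_\rho(f\rho)\ge0$. By (2.4), this holds for every bounded $f$. The form $Q_\rho$ has a continuous kernel, and each $\delta_x$ with $x\in S$ is a weak limit of normalized restrictions of $\rho$. Hence (2.6) follows. ∎

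## 3. Singularity of the minimizers

A toy computation suggests the relevant scale. Take the unnormalized density $\rho=e^{b\cdot x}$ on $\mathbb R^d$, with $b\ne0$, and the perturbation $\eta=e^{b\cdot x/2}\phi(x)$. The first term of (2.3) is a positive multiple of

$$\int e^{-\epsilon|k|^2/2}\cos\Big(\frac{\epsilon\,b\cdot k}{2}\Big)\,|\hat\phi(k)|^2\,dk,$$

and the second term is nonpositive. So $\rho$ is unstable to oscillations with wavelength of order $\epsilon|b|$, although the energy gained is exponentially small in $1/\epsilon$. The following theorem shows that this scale is universal.

**Theorem 3.1.** *Let $U$ be continuous, $\epsilon\le1$, and let $\rho$ be a local minimizer with support $S$. If $\Omega=\mathbb T^d$, assume that*

$$|\hat\rho(k_0)|\ge\gamma>0\quad\text{for some }k_0\ne0.\tag{3.1}$$

*Then*

$$|S^r|\le\frac{Cr}{\epsilon}\qquad\text{for all }r>0.\tag{3.2}$$

*The constant depends only on $(d,R_0)$ for $\mathcal C$, and only on $(d,k_0,\gamma)$ for $\mathbb T^d$. In particular $|S|=0$, and if $d=1$ then $S$ has at most $C/\epsilon$ points.*

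Every nonuniform probability measure satisfies (3.1) for some $k_0$ and $\gamma$. The uniform measure violates (2.5) unless $U$ is constant. We draw two consequences before proving the theorem in Section 3.1.

**Corollary 3.2.** *Let $\rho^*$ be a bounded probability density on $\Omega$, nonuniform if $\Omega=\mathbb T^d$.*

*(a) There is $c=c(\Omega,\rho^*)>0$ such that, for every $\epsilon\le1$ and every continuous $V$, each local minimizer $\rho$ of $\int(V+\ln K\rho)\,d\rho$ satisfies $W_1(\rho,\rho^*)\ge c\epsilon$.*

*(b) Suppose $\rho^*=e^{-U}$ with $U$ continuous, and fix $\epsilon\le1$. If $F^\epsilon[\rho_n]\to\min F^\epsilon$, then $\mathrm{KL}[\rho_n|\rho^*]\to\infty$.*

*Proof.* (a) On the torus, choose $k_0\ne0$ with $\widehat{\rho^*}(k_0)\ne0$ and put $\gamma=|\widehat{\rho^*}(k_0)|/2$. If (3.1) fails, testing against $e^{-ik_0\cdot x}$ gives $W_1\ge c\ge c\epsilon$. In all other cases Theorem 3.1 applies, and

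$$W_1(\rho,\rho^*)\ge\int\operatorname{dist}(x,S)\,d\rho^*\ge r\big(1-\|\rho^*\|_\infty|S^r|\big).\tag{3.3}$$

Take $r$ to be a small multiple of $\epsilon$.

(b) Every weak limit point of $(\rho_n)$ is a minimizer, hence singular. The claim follows from compactness and the weak lower semicontinuity of KL. ∎

Part (a) depends on the form of the regularization. For the convex alternative $\int V\,d\rho+\int K\rho\ln K\rho\,dx$, the choice $V=-K\ln K\rho^*$ gives $\mathrm{KL}[K\rho|K\rho^*]$, which is minimized by $\rho^*$ itself.

### 3.1. From the second variation to a zero set

We need one estimate on entire functions, proved in Appendix A.

**Lemma 3.3.** *Let $G$ be entire on $\mathbb C^d$ and $2\pi$-periodic in each variable, and let $A,N\ge1$. Suppose that $|G(z_0)|\ge e^{-N}$ at some point with $|\operatorname{Im}z_0|\le A$, and that $|G|\le e^N$ for $|\operatorname{Im}z|\le2A+1+\pi\sqrt d$. Then the points of $\mathbb T^d$ at distance less than $r$ from a zero of $G$ have measure at most $C(d,A)Nr$.*

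Theorem 3.1 follows from Lemma 2.1 and the next proposition, in which the potential does not appear.

**Proposition 3.4.** *Let $\rho\in\mathcal P(\Omega)$, and assume (3.1) if $\Omega=\mathbb T^d$. Every set $S\subset\Omega$ that satisfies (2.6) also satisfies (3.2).*

*Proof.* By monotone convergence along a countable dense subset, we may assume that $S$ is finite. Put $p=K\rho$. For a complex measure $\eta$, write $\|\eta\|_K^2=\int K\eta\,d\bar\eta=\|H\eta\|_2^2$. The kernels are entire, with $|K(x+iy)|\le e^{|y|^2/2\epsilon}K(x)$ and $|H(x+iy)|\le e^{|y|^2/\epsilon}H(x)$. Hence

$$|p(x+iy)|\le K(0)e^{|y|^2/2\epsilon},\qquad|K\eta(x+iy)|\le K(0)^{1/2}e^{|y|^2/\epsilon}\|\eta\|_K,\tag{3.4}$$

where the second bound uses Cauchy–Schwarz.

*Step 1: there is $z_0\in\mathbb C^d$ with $|z_0|\le C$ and $\operatorname{Re}p(z_0)\le-e^{-C/\epsilon}$.*

On $\mathcal C$, let $4\delta=K(0)e^{-R_0^2/2\epsilon}$ and $L=2R_0+3$. Then $p(0)\ge4\delta$ and $p(Le_1)\le4\delta e^{-9/2}<\delta/2$. Suppose that the harmonic function $\zeta\mapsto\delta+\operatorname{Re}p(\zeta e_1)$ is positive on the disc $|\zeta|<2L$. Harnack's inequality gives $\delta+p(Le_1)\ge5\delta/3$, a contradiction.

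On $\mathbb T^d$, choose $y$ parallel to $k_0$ with $\gamma e^{-|k_0|^2/2}\cosh(k_0\cdot y)=2$. The function $1+\operatorname{Re}p(\cdot+iy)$ has mean less than $2$. Its Fourier coefficient at $k_0$ is $\hat p(k_0)\cosh(k_0\cdot y)$, which has modulus at least $2$. The function therefore takes a negative value.

*Step 2: interpolation on $S$.* For real $\eta$ on $S$, (2.3) and (2.6) give

$$\iint\big(p(x)+p(y)\big)K(x-y)\,d\eta(x)\,d\eta(y)\ge Q_\rho(p\eta)\ge0.$$

Splitting into real and imaginary parts, we get $\operatorname{Re}\int p\,K\eta\,d\bar\eta\ge0$ for complex $\eta$ on $S$. With $\alpha=-p(z_0)$, it follows that

$$\operatorname{Re}\int(p+\alpha)K\eta\,d\bar\eta\ge e^{-C/\epsilon}\|\eta\|_K^2.\tag{3.5}$$

The linear map $\eta\mapsto\big((p+\alpha)K\eta\big)|_S$ is thus injective. Since $S$ is finite, it is bijective.

Let $\eta_0=\delta_0$ on $\mathcal C$, and let $\eta_0$ be Lebesgue measure on $\mathbb T^d$. Choose $\eta$ so that $(p+\alpha)K\eta=K\eta_0$ on $S$. The left side of (3.5) is then at most $\|\eta_0\|_K\|\eta\|_K$, so $\|\eta\|_K\le e^{C/\epsilon}$.

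*Step 3: the zero set.* The entire function

$$G=(p+\alpha)K\eta-K\eta_0$$

vanishes on $S$. By (3.4), $|G|\le e^{C_A/\epsilon}$ on each tube $|\operatorname{Im}z|\le A$. Its first term vanishes at $z_0$, so

$$|G(z_0)|=|K\eta_0(z_0)|\ge e^{-C/\epsilon}.$$

On $\mathbb T^d$, Lemma 3.3 with $N=C/\epsilon$ gives (3.2).

On $\mathcal C$, apply the lemma to $G(2R_0\cos\theta_1,\dots,2R_0\cos\theta_d)$. This substitution maps tubes to bounded sets, and $z_0$ has a preimage with bounded imaginary part. It is bi-Lipschitz from $[\pi/3,2\pi/3]^d$ onto $[-R_0,R_0]^d\supset\mathcal C$, so (3.2) follows again. ∎

### 3.2. Stationary densities are saddle points

PGD moves particles and does not reweight them. The instability is present for such motions too. Call $\rho$ *stationary* if $\nabla\frac{\delta F^\epsilon}{\delta\rho}=0$ holds $\rho$-a.e. in the interior of $\Omega$. This is the case whenever the PGD step moves no particle.

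**Proposition 3.5.** *Let $\nabla U$ be Lipschitz. Let $\rho$ be stationary, with a nonzero absolutely continuous part, and nonuniform if $\Omega=\mathbb T^d$. Then there are $c>0$ and a bounded vector field $\xi$, compactly supported in the interior of $\Omega$, such that*

$$F^\epsilon[(\mathrm{Id}+t\xi)_\#\rho]\le F^\epsilon[\rho]-ct^2\qquad\text{for all small }t.$$

*Proof.* A Lipschitz map has zero derivative at almost every point of its zero set. We can therefore choose a compact set $A$ in the interior, with $|A|>0$, such that $\rho|_A$ is equivalent to Lebesgue measure on $A$, and both $\nabla\frac{\delta F^\epsilon}{\delta\rho}$ and its derivative vanish on $A$.

For bounded $\xi$ supported in $A$, let $\eta_\xi$ be the functional $f\mapsto\int\nabla f\cdot\xi\,d\rho$. Take $\rho'=(\mathrm{Id}+t\xi)_\#\rho$ in (2.2). The first term is $o(t^2)$ by dominated convergence. The other two sum to $\frac{t^2}2Q_\rho(\eta_\xi)+O(t^3)$. It suffices to find $\xi$ with $Q_\rho(\eta_\xi)<0$.

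With $p=K\rho$, the kernel of $Q_\rho$ is

$$K(x-y)\Big(\frac1{p(x)}+\frac1{p(y)}\Big)-\int\frac{K(x-z)K(y-z)}{p(z)^2}\,d\rho(z).$$

It is bounded and holomorphic on $O\times O$, where $O$ is the complex $\delta$-neighborhood of $\Omega$ for small $\delta$. Let $\mathcal B$ be the real Hilbert space of square-integrable holomorphic functions on $O$ that are real at real points. Then $Q_\rho$ is continuous on $\mathcal B^*$.

If $f\in\mathcal B$ is annihilated by every $\eta_\xi$, then $\nabla f=0$ a.e. on $A$, so $f$ is constant. The closure of the subspace $\{\eta_\xi\}$ in $\mathcal B^*$ therefore contains every signed measure of mass zero on $\Omega$.

Suppose that $Q_\rho(\eta_\xi)\ge0$ for all $\xi$. By continuity and (2.4), condition (2.6) holds with $S=\Omega$. Proposition 3.4 gives $|\Omega|=0$, a contradiction. ∎

## 4. Sharp rates of convergence

Although the minimizers are singular, they approach the target in Wasserstein distance. We use the same hypothesis on the potential as [16].

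**Assumption 4.1.** $\nabla U$ is Lipschitz on $\Omega$, and $\rho^*=w=e^{-U}$ is a probability density.

In this section $\rho$ is any local minimizer, and $S,\lambda,\sigma$ are as in Lemma 2.1. We assume $\epsilon\le\epsilon_0$. In Sections 4.1–4.3, the positive constants $\epsilon_0,c,C$ depend only on $\Omega$ and a bound for $\|U\|_{C^{1,1}}$, unless stated otherwise.

### 4.1. Estimates from the first-order condition

The first lemma says that $m_\nu$ cannot be much larger than Lebesgue measure above the scale $\sqrt\epsilon$, whatever $\nu$ is.

**Lemma 4.2.** *Let $\nu$ be a nonzero finite positive measure on $\Omega$.*

*(a) $m_\nu(B)\le C\epsilon^{d/2}$ for every ball $B$ of radius $\sqrt\epsilon$. Consequently $m_\nu(\Omega)\le C$ and $Km_\nu\le C$.*

*(b) $\int(Hg)^2\,dm_\nu\le\int g^2\,dx$ for every real $g\in L^2$.*

*(c) If $\Omega=\mathcal C$ and $0\le f\in BV(\mathbb R^d)$, then $\int f\,Km_\nu\,dx\le\int f\,dx+C\sqrt\epsilon\,|Df|(\mathbb R^d)$.*

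*Proof.* (a) On $B$ we have $K\nu\ge c\epsilon^{-d/2}\nu(B)$. The consequences follow by summing over a grid of such balls.

(b) Cauchy–Schwarz gives $(Hg)^2\le K\nu\cdot H(g^2/H\nu)$. Hence
$$\int(Hg)^2dm_\nu\le\int H(g^2/H\nu)\,d\nu=\int g^2\,dx.$$

(c) Let $g=\sqrt{Kf}$, and let $Y$ be a random vector with density $H$. For $a,b\ge0$ we have $a^2-b^2\le2a(a-b)$ and $a(a-b)\le|a^2-b^2|$. Therefore

$$g(x)^2-(Hg(x))^2\le2\,\mathbb E|Kf(x+Y)-Kf(x)|\le2\,\mathbb E\Big[|Y|\int_0^1(K|Df|)(x+tY)\,dt\Big].$$

Integrate against $m_\nu$, and use (b) together with $Km_\nu\le C$. ∎

By (2.5), $K\sigma\le ew$ on $S$, so $\sigma\le Cm_\sigma$. Thus $\sigma$ also gives mass at most $C\epsilon^{d/2}$ to each ball of radius $\sqrt\epsilon$. Summing over a grid yields

$$\lambda\le C,\qquad H\sigma\le C,\qquad K\sigma\le Ce^{-c\operatorname{dist}(\cdot,\Omega)^2/\epsilon},\qquad|\nabla K\sigma|\le C/\sqrt\epsilon.\tag{4.1}$$

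Since $|w(x)/w(y)-1|\le C|x-y|$, the same summation gives

$$|wK(\sigma/w)-K\sigma|+|wH(\sigma/w)-H\sigma|\le C\sqrt\epsilon\quad\text{on }\Omega.\tag{4.2}$$

**Lemma 4.3.** *Under Assumption 4.1, the following hold.*

*(a) On $S$, $|K\sigma-w|\le C\sqrt\epsilon$. On all of $\Omega$, $K\sigma\ge w-C\sqrt\epsilon$ and $|K\sigma-wKm_\sigma|\le C\sqrt\epsilon$.*

*(b) Let $\chi\in C^2$ satisfy $|\chi|\le2$ and, if $\Omega=\mathcal C$, have compact support in the interior. Then*

$$\Big|\int\chi^2d\sigma-\int\chi^2w\,dx\Big|\le C\Lambda\epsilon,\qquad\Lambda=1+\|\nabla\chi\|_\infty^2+\|D^2\chi\|_\infty.$$

*Proof.* (a) Put $v=\ln(K\sigma/w)$, so that $m_\sigma=e^{-v}\sigma/w$. On $S$ we have $v=1-Km_\sigma$, hence $|v|\le C$. Let $x$ maximize $v$ over $S$. By (4.2),

$$1-v(x)=Km_\sigma(x)\ge e^{-v(x)}K(\sigma/w)(x)\ge1-C\sqrt\epsilon.$$

At a minimum point, the same argument gives $1-v\le1+C\sqrt\epsilon$. Hence $|v|\le C\sqrt\epsilon$ on $S$.

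It follows that $m_\sigma=(1+O(\sqrt\epsilon))\sigma/w$, and (4.2) gives $wKm_\sigma=K\sigma+O(\sqrt\epsilon)$ on $\Omega$. Now (2.5) implies $v+e^v\ge1-C\sqrt\epsilon$ on $\Omega$, so $v\ge-C\sqrt\epsilon$.

(b) Put $\psi=\chi^2$, $g=\chi\sqrt w$ and $f=g^2$, all extended by zero outside $\Omega$. Their second derivatives are bounded by $C\Lambda$, so applying $H$ or $K$ changes them by at most $C\Lambda\epsilon$. Lemma 4.2(a,b) gives, for every $\nu$,

$$\int f\,dm_\nu\le\int f\,dx+C\Lambda\epsilon.\tag{4.3}$$

For the lower bound, integrate $E[\sigma]\ge0$ against $f\,dx$ and use $\ln t\le t-1$:

$$\int K\psi\,d\sigma\ge2\int f\,dx-\int Kf\,dm_\sigma\ge\int f\,dx-C\Lambda\epsilon.$$

Replacing $K\psi$ by $\psi$ costs another $C\Lambda\epsilon$.

For the upper bound, let $\nu=\psi\sigma$, which we may assume nonzero. Integrate the equality in (2.5) against $\nu$ and use $t\ge1+\ln t$:

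$$\nu(\Omega)=\int\ln\frac{K\sigma}w\,d\nu+\int\frac{K\nu}{K\sigma}\,d\sigma\ge\int\Big(\ln\frac{K\sigma}{w}+\frac{K\nu}{\psi K\sigma}\Big)d\nu\ge\int\Big(1+\ln\frac{K\nu}{f}\Big)d\nu.$$

Thus $\int\ln(K\nu/f)\,d\nu\le0$. Since $\ln t\ge1-1/t$, we obtain $\nu(\Omega)\le\int f\,dm_\nu$. Now apply (4.3). ∎

### 4.2. Convex domains

**Theorem 4.4.** *Let $\Omega=\mathcal C$ and let Assumption 4.1 hold. For $\epsilon\le\epsilon_0$, every local minimizer satisfies*

$$c\sqrt\epsilon\le W_1(\rho,\rho^*)\le W_2(\rho,\rho^*)\le C\sqrt\epsilon.$$

*Proof.* *Upper bound.* Let $\psi$ be Lipschitz on $\mathcal C$. Lemma 4.3(a) gives
$$|K\sigma-w|\le w(Km_\sigma-1)+C\sqrt\epsilon\quad\text{on }\mathcal C.$$
Apply Lemma 4.2(c) to $f=|\psi|w\mathbf 1_{\mathcal C}$. The trace inequality gives $|Df|(\mathbb R^d)\le C\|\psi\|_{W^{1,1}(\mathcal C)}$, so

$$\int_{\mathcal C}|\psi|\,|K\sigma-w|\,dx\le C\sqrt\epsilon\,\|\psi\|_{W^{1,1}(\mathcal C)}.\tag{4.4}$$

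Let $P$ be the radial retraction of $\mathbb R^d$ onto $\mathcal C$, and set $\bar\rho=P_\#(K\rho)$. Since $P$ is Lipschitz and fixes $\mathcal C$, we have $W_2(\rho,\bar\rho)\le C\sqrt\epsilon$.

Write points outside $\mathcal C$ as $t\theta$, with $\theta\in\partial\mathcal C$ and $t>1$. Then $\operatorname{dist}(t\theta,\mathcal C)\ge c(t-1)$, and (4.1) gives

$$\int_{\mathbb R^d\setminus\mathcal C}|\psi\circ P|\,K\sigma\,dx\le C\int_1^\infty e^{-c(t-1)^2/\epsilon}t^{d-1}dt\int_{\partial\mathcal C}|\psi|\le C\sqrt\epsilon\,\|\psi\|_{W^{1,1}(\mathcal C)}.$$

Together with (4.4), this yields

$$\Big|\int\psi\,d(\lambda\bar\rho-\rho^*)\Big|\le C\sqrt\epsilon\,\|\psi\|_{W^{1,1}(\mathcal C)}.$$

The choice $\psi=1$ shows $|\lambda-1|\le C\sqrt\epsilon$. If $\int\psi\,d\rho^*=0$, Poincaré's inequality gives $\|\psi\|_{W^{1,1}}\le C\|\nabla\psi\|_{L^2(\rho^*)}$. Hence $W_2(\bar\rho,\rho^*)\le C\sqrt\epsilon$ by (2.1).

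*Lower bound.* By Lemma 4.3(a) and the gradient bound in (4.1), $K\sigma\ge c$ within distance $c\sqrt\epsilon$ of $\mathcal C$. So, for some $c_0>0$,
$$\int_{\mathbb R^d\setminus\mathcal C}K\sigma\,dx\ge2c_0\sqrt\epsilon.$$

Fix a nonzero smooth cutoff $0\le\chi\le1$, supported in the interior and independent of $\epsilon$. Choose it with $\int_{\mathcal C}(1-\chi^2)\,dx$ so small that Lemma 4.3(a) gives
$$\int_{\mathcal C}(1-\chi^2)(K\sigma-w)\,dx\ge-c_0\sqrt\epsilon.$$
Lemma 4.3(b) and $K(\chi^2)=\chi^2+O(\epsilon)$ give $\int\chi^2(K\sigma-w)\,dx=O(\epsilon)$. Adding the three contributions, we get $\lambda-1\ge c_0\sqrt\epsilon-C\epsilon$. Therefore

$$\int\chi^2d\rho=\lambda^{-1}\Big(\int\chi^2d\rho^*+O(\epsilon)\Big)\le\int\chi^2d\rho^*-c\sqrt\epsilon.$$

Since $\chi^2$ is Lipschitz, $W_1(\rho,\rho^*)\ge c\sqrt\epsilon$. ∎

### 4.3. The torus: finite smoothness

From now on $\Omega=\mathbb T^d$. For every $n\ge1$,

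$$W_2(\rho,\rho^*)\le\frac Cn+C\Big(\sum_{0<|k|\le n}\frac{|\hat\rho(k)-\hat w(k)|^2}{|k|^2}\Big)^{1/2}.\tag{4.5}$$

To see this standard smoothing inequality, fix a Schwartz probability density $J$ whose Fourier transform is supported in the unit ball. Convolve both measures with $n^dJ(n\,\cdot)$. Each moves by at most $C/n$ in $W_2$, and the smoothed target is at least $\min w$. Then apply (2.1).

**Theorem 4.5.** *Let $\Omega=\mathbb T^d$ and let Assumption 4.1 hold. For $\epsilon\le\epsilon_0$, every local minimizer satisfies*

$$W_2(\rho,\rho^*)\le C\sqrt{\epsilon/\ln(1/\epsilon)}.$$

*Conversely, fix an integer $s\ge2$. For each sufficiently small $\epsilon$ there is a normalized potential, with derivatives of orders $1,\dots,s$ bounded by $1$, whose global minimizers satisfy $W_1(\rho,\rho^*)\ge c_s\sqrt{\epsilon/\ln(1/\epsilon)}$.*

*Proof.* Apply Lemma 4.3(b) with $\chi=1$ and with $\chi=(2+\cos(k\cdot x+\theta))^{1/2}$. This gives

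$$|\lambda-1|\le C\epsilon,\qquad|\hat\rho(k)-\hat w(k)|\le C\epsilon|k|^2.\tag{4.6}$$

Jensen's inequality gives $\ln K\rho\ge H\ln H\rho$. Hence every probability measure satisfies

$$\int\ln K\rho\,d\rho\ge\int H\rho\ln H\rho\,dx\ge-d\ln(2\pi).\tag{4.7}$$

Since $|HU-U|\le C\epsilon$ and $F^\epsilon[\rho]=-\ln\lambda$, it follows that $\mathrm{KL}[H\rho|\rho^*]\le C\epsilon$. Both densities are bounded, so this implies $\|H\rho-w\|_2^2\le C\epsilon$. Using $|Hw-w|\le C\epsilon$, we obtain

$$\sum_ke^{-\epsilon|k|^2/2}|\hat\rho(k)-\hat w(k)|^2\le C\epsilon.\tag{4.8}$$

Take $\delta=1/(d+4)$ and $n^2=2\delta\ln(1/\epsilon)/\epsilon$ in (4.5). By (4.6), the terms with $|k|\le\epsilon^{-\delta}$ sum to at most $C\epsilon^{2-(d+2)\delta}=C\epsilon^{1+2\delta}$. By (4.8), the others sum to at most $C\epsilon^{1+2\delta}e^{\epsilon n^2/2}=C\epsilon^{1+\delta}$. Thus $W_2\le C/n$.

For the converse, let

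$$n=\Big\lceil\sqrt{2(s+1)\ln(1/\epsilon)/\epsilon}\,\Big\rceil,\qquad U=n^{-s}\cos(nx_1)+\text{const}.$$

Let $\rho_0$ be the uniform probability measure on $\{\cos(nx_1)=-1\}$. Its Fourier coefficients are supported on $n\mathbb Ze_1$, so $K\rho_0\le(2\pi)^{-d}(1+C\epsilon^{s+1})$. Comparing a global minimizer $\rho$ with $\rho_0$ and using (4.7) gives

$$\int\cos(nx_1)\,d\rho\le-1+Cn^s\epsilon^{s+1}=-1+o(1).$$

On the other hand, $\int\cos(nx_1)\,d\rho^*=O(n^{-s})$. Therefore $W_1(\rho,\rho^*)\ge1/(2n)$ for small $\epsilon$. ∎

### 4.4. The torus: analytic potentials

For analytic potentials, the lower bound of Corollary 3.2 and the atom count of Theorem 3.1 are both attained. Constants may now depend on $U$ in any way.

**Theorem 4.6.** *Let $U$ be real analytic and nonconstant on $\mathbb T^d$, with $\rho^*=e^{-U}$ normalized. For $\epsilon\le\epsilon_0$, every local minimizer satisfies*

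$$c\epsilon\le W_1(\rho,\rho^*)\le W_2(\rho,\rho^*)\le C\epsilon.$$

*If $d=1$, it consists of between $c/\epsilon$ and $C/\epsilon$ atoms.*

The proof compares $\sigma$ with a smooth density that solves the first-order condition almost exactly. We use the Banach algebra norms $\|f\|_a=\sum_k|\hat f(k)|e^{a|k|_1}$, and fix $a>0$ with $\|U\|_{2a}<\infty$. The next two lemmas are proved in Appendix B.

**Lemma 4.7.** *For small $\epsilon$ there is a positive trigonometric polynomial $\mu$ with*

$$\|\mu-w\|_\infty\le C\epsilon,\qquad\|1/K\mu\|_a\le C,\qquad\|E[\mu]\|_\infty\le Ce^{-c/\epsilon}.$$

**Lemma 4.8.** *Let $g$ be real with $\|g\|_a\le M$, and let $\eta$ be a signed measure of total variation at most $M$. For each $\theta>0$ there are $c,C>0$, depending only on $\theta,a,M,d$, such that*

$$\Big|\int g\,K\eta\,d\eta-\int g\,(H\eta)^2dx\Big|\le\theta\int(H\eta)^2dx+Ce^{-c/\epsilon}.$$

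*Proof of Theorem 4.6.* Take $\mu$ from Lemma 4.7, so that $K\mu=w+O(\epsilon)$. Put

$$\eta=\sigma-\mu,\qquad u=\frac{K\eta}{K\mu},\qquad I=\int\frac{(H\eta)^2}{w}\,dx.$$

We first show that $I$ is exponentially small.

By (2.5) and the positivity of $\mu$, we have $\int E[\sigma]\,d\eta\le0$. Hence $\int(E[\sigma]-E[\mu])\,d\eta\le Ce^{-c/\epsilon}$. By the symmetry of $K$, this reads

$$\int\Big(\ln(1+u)+\frac u{1+u}\Big)d\sigma-\int\big(\ln(1+u)+u\big)\,d\mu\le Ce^{-c/\epsilon}.$$

The second integrand is at most $2u$ everywhere. On $S$, Lemma 4.3(a) gives $|u|\le C\sqrt\epsilon$. There the first integrand is $2u-\frac32u^2+O(|u|^3)\ge2u-\frac53u^2$. Therefore

$$2\int u\,d\eta\le\frac53\int u^2d\sigma+Ce^{-c/\epsilon}.\tag{4.9}$$

For the left side, Lemma 4.8 with $g=1/K\mu$ and small $\theta$ gives

$$\int u\,d\eta\ge\frac9{10}I-Ce^{-c/\epsilon}.\tag{4.10}$$

For the right side, put $\tau=wH(\sigma/w)>0$. By (4.2), $H\tau=K\sigma+O(\sqrt\epsilon)$, which equals $w+O(\sqrt\epsilon)$ on $S$. Cauchy–Schwarz gives $(K\eta)^2\le H\tau\cdot H\big((H\eta)^2/\tau\big)$. Hence

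$$\int u^2d\sigma\le(1+C\sqrt\epsilon)\int H\Big(\frac{(H\eta)^2}{\tau}\Big)\frac{d\sigma}w=(1+C\sqrt\epsilon)\,I.\tag{4.11}$$

Since $\frac95>\frac53$, estimates (4.9)–(4.11) imply $I\le Ce^{-c_1/\epsilon}$ for some $c_1>0$.

Now take $n=\sqrt{c_1}/\epsilon$. Then

$$\sum_{|k|\le n}|\hat\eta(k)|^2\le Ce^{\epsilon n^2/2}I\le Ce^{-c_1/2\epsilon}.$$

We have $\rho-w=\lambda^{-1}\eta+(\lambda^{-1}\mu-w)$, and the last term is uniformly $O(\epsilon)$ by (4.6). So (4.5) gives $W_2(\rho,\rho^*)\le C\epsilon$. The lower bound on $W_1$ is Corollary 3.2(a).

Finally, let $d=1$. Since $W_1\le C\epsilon$ and $w$ is nonconstant, (3.1) holds with $k_0$ and $\gamma$ independent of small $\epsilon$. Theorem 3.1 gives $\#S\le C/\epsilon$. Conversely, $|S^r|\le2r\,\#S$ and (3.3) give $W_1\ge c/\#S$. Hence $\#S\ge c/\epsilon$. ∎

## 5. Conclusion and future work

Gaussian regularization makes FE well defined, but it replaces the target by a singular measure. In the setting of [16], every local minimizer is at Wasserstein distance of order $\sqrt\epsilon$ from the target, and its KL divergence is infinite. On the torus with a nonconstant analytic potential, the error improves to order $\epsilon$, and no correction of the potential improves that order.

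We leave two questions open.

1. **Limits of PGD.** Our rates concern local minimizers. Proposition 3.5 shows that stationary densities are saddle points, apart from the uniform density on the torus. PGD might still approach a singular stationary measure that is not a local minimizer, and we do not bound the error of such measures.
2. **Debiasing near a boundary.** On $\mathcal C$, the best error obtainable by correcting the potential lies between the orders $\epsilon$ and $\sqrt\epsilon$. We do not know its exact order.

## Appendix A. Proof of Lemma 3.3

Let $u=\ln|G|$, which is plurisubharmonic, and let $\Psi(y)=\int_{\mathbb T^d}u(x+iy)\,dx$. The function $z\mapsto\Psi(\operatorname{Im}z)$ is plurisubharmonic and independent of $\operatorname{Re}z$, so $\Psi$ is convex.

The ball $B$ of radius $A+1+\pi\sqrt d$ about $z_0$ contains the product of a period cell with $\{|y|\le1\}$. On $B$ we have $u\le N$, and the sub-mean inequality gives $\int_B(N-u)\le2N|B|$. Hence $\int_{|y|\le1}|\Psi|\le CN$. By convexity, $\Psi$ is $CN$-Lipschitz on $\{|y|\le1/2\}$.

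Let $M_t(x)$ be the mean of $u$ over the sphere of radius $t$ about $x$ in $\mathbb C^d$. Then $\int_{\mathbb T^d}M_t\,dx$ is an average of values of $\Psi$ on $\{|y|\le t\}$. For $r\le1/8$, it follows that

$$\int_{\mathbb T^d}(M_{4r}-M_{2r})\,dx\le CNr.\tag{A.1}$$

Let $n(z,t)$ be the $(2d-2)$-dimensional volume of the zero set of $G$ in $B(z,t)$, counted with multiplicity and divided by the volume of a ball of radius $t$ in $\mathbb C^{d-1}$. We use two classical facts [11]. Jensen's formula states that
$$M_{4r}(x)-M_{2r}(x)=\int_{2r}^{4r}n(x,t)\,\frac{dt}t.$$
Lelong's inequality states that $n(z,t)\ge1$ whenever $G(z)=0$.

If $x$ is within distance $r$ of a zero $z$ and $t\ge2r$, then $B(z,t/2)\subset B(x,t)$. Hence $n(x,t)\ge2^{2-2d}$. The integrand in (A.1) is therefore at least $2^{2-2d}\ln2$ at such points, and it is nonnegative everywhere. This proves the lemma for $r\le1/8$. For larger $r$ the bound is trivial. ∎

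## Appendix B. Proofs of Lemmas 4.7 and 4.8

### B.1. Proof of Lemma 4.7

The idea is to solve $E[\mu]=0$ for $K\mu$, inverting $K$ only up to frequency $N=\kappa/\epsilon$. The number $\kappa\in(0,a]$ is fixed below. Until then, dependence of constants on $\kappa$ is shown explicitly.

Let $\beta(\xi)=\min\{1,(2-2|\xi|_\infty)_+\}$, and let $\Pi$ be the Fourier multiplier $\beta(k/N)$. Define

$$D=K^{-1}\Pi,\qquad B(f,g)=K(f\,Dg).$$

The bilinear map $B$ sends frequencies $j$ and $l$ to frequency $j+l$, with factor $\beta(l/N)e^{q}$, where $q=\frac\epsilon2(|l|^2-|j+l|^2)$. For $|l|_\infty\le N$,

$$q_+\le a\big(|j|_1+|l|_1-|j+l|_1\big),\qquad|q|\le\kappa|j|_1+\frac\epsilon2|j|^2.\tag{B.1}$$

The second bound follows by expanding $q$. The first holds coordinatewise, since

$$\tfrac\epsilon2\big(l_i^2-(j_i+l_i)^2\big)\le\kappa\big(|l_i|-|j_i+l_i|\big)_+\le\kappa\big(|j_i|+|l_i|-|j_i+l_i|\big).$$

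We obtain three estimates:

$$\|B(f,g)\|_a\le\|f\|_a\|g\|_a,\tag{B.2}$$

$$\|B(1/w,g)-\Pi(g/w)\|_a\le(C\kappa+C_\kappa\epsilon)\|g\|_a,\tag{B.3}$$

$$\|Dw-w\|_a+\|\Pi w-w\|_a\le C_\kappa\epsilon.\tag{B.4}$$

Estimate (B.2) is immediate from the first bound in (B.1). For (B.3), use
$$\big|\beta(l/N)e^q-\beta((j+l)/N)\big|\le\beta(l/N)\,|q|\,e^{q_+}+2|j|_1/N,$$
together with (B.1) and $\|1/w\|_{2a}<\infty$. For (B.4), both multipliers differ from $1$ by at most $\frac\epsilon2|l|^2e^{a|l|_1/2}+2|l|_1/N$, and $\|w\|_{2a}<\infty$.

On real functions with finite $\|\cdot\|_a$ norm, define

$$\Phi(v)=v+B(e^{-v}/w,\,we^v)-1.$$

Then $\Phi(0)=K\big((Dw-w)/w\big)$ has norm at most $C_\kappa\epsilon$. By (B.3) and (B.4),

$$\Phi'(0)f=f-B(f/w,w)+B(1/w,wf)=(\mathrm{Id}-K+\Pi)f+Rf,\qquad\|R\|\le C\kappa+C_\kappa\epsilon.$$

The multiplier of $\mathrm{Id}-K+\Pi$ is at least $1$ for $|k|_\infty\le N/2$, and at least $1-e^{-\kappa^2/8\epsilon}$ elsewhere. Fix $\kappa$ small, and then take $\epsilon$ small, so that this multiplier is at least $1/2$ and $\|R\|\le1/4$. Then $\|\Phi'(0)^{-1}\|\le4$.

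By (B.2), $\Phi''$ is bounded on the unit ball, uniformly in $\epsilon$. For small $\epsilon$, the map $v\mapsto v-\Phi'(0)^{-1}\Phi(v)$ is therefore a contraction of the closed ball of radius $8\|\Phi(0)\|_a$. Its fixed point satisfies $\Phi(v)=0$ and $\|v\|_a\le C\epsilon$.

Set $\nu=we^v$ and $\mu=D\nu$. Since $\|Df\|_\infty\le\|f\|_a$, (B.4) gives $\|\mu-w\|_\infty\le C\epsilon$, and so $\mu>0$. Also $K\mu=\Pi\nu$ is within $C\epsilon$ of $w$ in $\|\cdot\|_a$, so a Neumann series gives $\|1/K\mu\|_a\le C$.

Finally, $\Phi(v)=0$ says that $\ln(\nu/w)+K(\mu/\nu)=1$. Since $\|K\mu-\nu\|_\infty\le e^{-aN/2}\|\nu\|_a$, replacing $\nu$ by $K\mu$ gives $\|E[\mu]\|_\infty\le Ce^{-c/\epsilon}$. ∎

### B.2. Proof of Lemma 4.8

With $\zeta=H\eta$, the difference to be estimated equals

$$(2\pi)^d\sum_{k,l}\hat g(k-l)\Big(e^{\epsilon(|k|^2-|l|^2)/4}-1\Big)\hat\zeta(l)\,\overline{\hat\zeta(k)}.$$

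Let $N=\kappa/\epsilon$, with a new parameter $\kappa\in(0,a]$. If $|k|_\infty,|l|_\infty\le N$, the exponent has modulus at most $\kappa|k-l|_1/2$. By Young's inequality, these terms contribute at most

$$\sum_j|\hat g(j)|\big(e^{\kappa|j|_1/2}-1\big)\int\zeta^2dx\le\frac{\kappa M}{2a}\int\zeta^2dx.$$

Choose $\kappa$ so that $\kappa M/2a\le\theta$.

In every remaining term, $|l|_\infty>N/2$ or $|k-l|_\infty>N/2$. Since $\hat\eta$ is bounded, each such term has modulus at most $C|\hat g(k-l)|e^{-\epsilon|l|^2/4}$. Their sum is at most

$$C\epsilon^{-d/2}\big(e^{-\epsilon N^2/32}+e^{-aN/2}\big)\le Ce^{-c/\epsilon}.\qquad∎$$
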